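# A Tracy–Widom Law for the Volume of the Finite-time Controllable Region of Large Stable Single-input Systems with One Nondegenerate Delay Peak

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what fraction of the infinite-time controllable region of a single-input linear discrete-time (LDT) system of large order $n$ is covered in $N$ steps. The eigenvalues may be negative, complex or repeated, so the known volume formulas need not apply. We assume that they lie in a fixed compact subset of the open unit disc, and that the group delay of the associated all-pass filter has a uniformly nondegenerate maximum $D$. We prove that the fraction rises from 0 to 1 around $N=D$, in a window of exact order $n^{1/3}$. If the maximum is attained at only one frequency, necessarily $0$ or $\pi$, the profile converges to the Tracy–Widom distribution of the Gaussian orthogonal ensemble (GOE). Its centre and width are then given by two traces. Finally, three cases are discussed: real eigenvalues of both signs, the narrow controllable region, and a system with two peaks, whose limit is different.

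**Keywords:** volume computation; controllable region; zonotope; minimum control time; group delay; Tracy–Widom distribution

## 1. Introduction

Kalman's controllability [1] decides whether a system can be steered, but not how far bounded inputs can steer it. Zhao [2, 3] measures this by the volume $V_N$ of the $N$-step controllable region, which is a sum of absolute values of minors. The closest known results are the following.

1. For one input and distinct eigenvalues of one sign, $V_\infty$ is a product [2] and $V_N$ is a sum of $2^n$ explicit terms [3]. The latter formula is a form of Macdonald's bounded sum of Schur functions [4, I.5, Example 16].
2. For positive eigenvalues, the normalized Schur sum is the distribution function of a last passage time and has a Pfaffian structure [5, 6]. For equal parameters, Baik and Rains [5] proved that its limit is the GOE Tracy–Widom law [7].
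3. Squaring the minors gives the Gramian determinant and Okounkov's Schur measure [8], which is determinantal whatever their signs. Its edge has been analysed for non-positive parameters too [9], and generically follows the law of the unitary ensemble. Our centre and width are the usual constants of that theory.

The finite-time formula of [3] is written as the infinite-time volume times a correction factor. That factor is the probability that a random reachable state can be reached within $N$ steps. This suggests a question: *how long does it take to reach a typical state of a large system, and does the answer depend on the positivity behind the formula?*

For general eigenvalues the minors change sign, and the Pfaffian formulas no longer compute the volume. The edge universality theorems for log-gases [10, 11] do not apply either, since the weight of a minor is not a Vandermonde product times one-particle factors.

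In this paper we answer the question for uniformly stable single-input systems whose group delay has a uniformly nondegenerate maximum. Theorem 3 shows that the control time has variance of order $n^{2/3}$. Theorem 4 shows that, when there is only one peak, the GOE law holds without any positivity. In combinatorial terms, it is an edge universality theorem for partitions weighted by $|s_\mu(\lambda_1,\dots,\lambda_n)|$. Its novelty lies in the case where the $\lambda_i$ are not of one sign.

The main step is to show that, with probability tending to one, exchanging a column near the final time does not change the sign of a minor. The limit is then identified from linear equations for parity correlations. Such correlations were used for annihilating particles by Tribe and Zaboronski [12]. Bourgade and Huang [13] identify limits through a different hierarchy, the loop equations. Our division of entire functions by their zeros is a classical device of interpolation theory [14].

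## 2. The Definitions and Some Known Results

### 2.1 The controllable region and the minimum control time

Consider the system
$$\mathbf x_{k+1}=A\mathbf x_k+bu_k,\qquad \mathbf x_k\in\mathbb R^n,\quad |u_k|\le1,$$
where $(A,b)$ is controllable and the eigenvalues $\lambda_1,\dots,\lambda_n$ of $A$ lie in the open unit disc. Put $v_k=A^kb$, and write $[u]$ for the segment from $-u$ to $u$.

**Definition 1.** For $N\le\infty$, the $N$-step controllable region (in the broad sense of [3]) is $R_N=\sum_{0\le k<N}[v_k]$, and $V_N$ is its volume. The *minimum control time* $T$ is the least $N$ such that $R_N$ contains a given uniformly random point of $R_\infty$.

**Theorem 1** (see [15]). *The volume of $\sum_k[u_k]\subset\mathbb R^n$ is $2^n\sum_{k_1<\dots<k_n}|\det(u_{k_1},\dots,u_{k_n})|$.*

By continuity this also holds for absolutely summable sequences. For an $n$-set $S$ of steps, let $d(S)$ be the determinant of the $v_k$, $k\in S$, in increasing order. Put $Z=\sum_S|d(S)|$, and choose $S$ at random with probability $|d(S)|/Z$. Then
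$$\Pr(T\le N)=V_N/V_\infty=\Pr(\max S<N).\tag{1}$$

### 2.2 The case of one positive eigenvalue

For $S=\{\mu_i+n-i\}_{i\le n}$, the bialternant formula shows that $d(S)$ is a fixed multiple of the Schur polynomial $s_\mu(\lambda_1,\dots,\lambda_n)$. So $T$ has the law of $n+\mu_1$, where the partition $\mu$ has weight $|s_\mu|$. Let $F_{\rm GOE}$ be the GOE Tracy–Widom distribution function.

**Theorem 2** ([5, Theorem 4.2(iii)]; see [6, §2.2.1] for this form). *Fix $q\in(0,1)$, and give $\mu$ the weight $s_\mu(q,\dots,q)$ in $n$ variables. As $n\to\infty$, the law of*
$$\frac{(1-q)\mu_1-2qn}{(nq(1+q))^{1/3}}$$
*converges to $F_{\rm GOE}$.*

We also use the known tails [5, §2], in which $\operatorname{Ai}$ is the Airy function:
$$F_{\rm GOE}(-s)=O(e^{-cs^3}),\qquad 1-F_{\rm GOE}(s)\sim\tfrac12\int_s^\infty\operatorname{Ai}\qquad(s\to+\infty).\tag{2}$$

### 2.3 The group delay

The all-pass filter $B(z)=\det(zI-A)/\det(I-zA)$ has group delay
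$$\tau(\theta)=\frac{d}{d\theta}\arg B(e^{i\theta})=\sum_{j=1}^n\frac{1-|\lambda_j|^2}{|e^{i\theta}-\lambda_j|^2}=n+2\sum_{j\ge1}\operatorname{tr}(A^j)\cos j\theta .$$
Let $D=\max\tau$, and let $\Theta\subset\mathbb R/2\pi\mathbb Z$ be the set of *peaks*, where $\tau=D$. Since $\tau$ is even, a single peak must be at $0$ or $\pi$.

**Definition 2.** Let $0<\rho<1$ and $\gamma>0$. The system belongs to $\mathcal C(\rho,\gamma)$ if all $|\lambda_j|\le\rho$, the set $\Theta$ is finite, and
$$\tau(\theta)\le D-\gamma n\operatorname{dist}(\theta,\Theta)^2\quad\text{for all }\theta .$$
Its *width* is $w=(|\tau''(\theta_0)|/2)^{1/3}$, for a fixed $\theta_0\in\Theta$.

From now on the system is in $\mathcal C(\rho,\gamma)$ and $n$ is large. Constants $c,C$ depend only on $\rho$, $\gamma$ and their subscripts, unless they are random. We have $|\tau^{(j)}|\le C_jn$, and $\tau''\le-2\gamma n$ at each peak. Hence $w\asymp n^{1/3}$, $D\asymp n$, and the peaks are $c$-separated.

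## 3. Some Key Lemmas

Identify step $k$ with the point $x=(k-\lfloor D\rfloor)/w$ of the lattice $\mathbb L=w^{-1}\mathbb Z$. Write $v(x)=v_k$, with $v_k=0$ for $k<0$. The random set $S$ becomes $X=\{x_1>\dots>x_n\}$. Put $\sigma(Y)=\operatorname{sgn}d(Y)$, with $d(Y)=0$ if $|Y|\ne n$. Adding and deleting a point are written $Y+y$ and $Y-y$.

For functions on $\mathbb L$, an integral means $w^{-1}$ times the sum. We write
$$\langle x\rangle=1+|x|,\qquad \|f\|=\int\langle x\rangle^{-2}|f|,\qquad \nabla f(x)=w\big(f(x+w^{-1})-f(x)\big).$$

Let $\mathcal K$ be the space of functions $l\circ v$ with $l:\mathbb R^n\to\mathbb C$ linear. Define the *Lagrange functions* by $v(y)=\sum_{x\in X}\ell(x,y)v(x)$, and put $\ell_i=\ell(x_i,\cdot)\in\mathcal K$. Then
$$\ell_i(x_j)=\delta_{ij},\qquad f=\sum_if(x_i)\ell_i\quad(f\in\mathcal K).\tag{3}$$
Finally, let
$$p_m(u_1,\dots,u_m)=Z^{-1}\sum_{|Y|=n-m}|\det(v(Y),u_1,\dots,u_m)|.$$
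Then $p=p_1$ is a norm, and $p_m(v(y_1),\dots,v(y_m))=\Pr(y_1,\dots,y_m\in X)$ for distinct $y_a$. The density of $X$ is $\nu(x)=w\,p(v(x))$.

### 3.1 Convexity and exchange

**Lemma 1.** *(1) We have $p_m(u_1,\dots,u_m)\le e^m\prod_ap(u_a)$.*

*(2) If $I$ is a finite set of steps and $p(v_j-u)\le p(u)/8$ for all $j\in I$, then $|I|\,p(u)<2$.*

**Lemma 2.** *For $x,y\in\mathbb L$ and any nonnegative function $G$ of finite sets,*
$$\mathbb E\big[1_{x\in X}|\ell(x,y)|\,G(X)\big]\le\mathbb E\big[1_{y\in X}\,G(X-y+x)\big].\tag{4}$$
*If $x\neq y$, then also $\mathbb E[1_{x,y\in X}|\nabla_y\ell(x,y)|]\le e^2p(v(y))\,p(\nabla v(y))$.*

**Proof of Lemma 1.** (1) By the Brunn–Minkowski inequality, $\log\operatorname{vol}(R_\infty+\sum t_a[u_a])$ is concave in $t_a\ge0$. Theorem 1 gives its gradient at $0$, so
$$\operatorname{vol}\Big(R_\infty+\sum t_a[u_a]\Big)\le V_\infty\exp\sum t_ap(u_a).\tag{5}$$
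The left side is at least $V_\infty\,p_m(u_1,\dots,u_m)\prod t_a$. Take $t_a=1/p(u_a)$.

(2) Suppose instead that $t=2/(|I|p(u))\le1$. Put $e_j=v_j-u$ and $Q=R_\infty+2t\sum_I[e_j]$. By (5), $\operatorname{vol}Q\le e^{1/2}V_\infty$.

Since $[v_j]+[e_j]\supset[u]$, the body $Q$ contains $R'+t|I|[u]$, where
$$R'=\sum_{j\notin I}[v_j]+\sum_{j\in I}\big((1-t)[v_j]+t[e_j]\big).$$
The bodies $R'$ and $R_\infty$ have the same projection onto $u^\perp$. Its $(n-1)$-volume is $p(u)V_\infty/(2|u|)$. Hence $\operatorname{vol}Q\ge t|I|p(u)V_\infty=2V_\infty$, a contradiction. ∎

**Proof of Lemma 2.** Cramer's rule gives $|d(X)||\ell(x,y)|=|\det(v(X-x),v(y))|$. Summing over the set $X-x$ gives (4). The same argument bounds the second expectation by $p_2(v(y),\nabla v(y))$, and Lemma 1 applies. ∎

### 3.2 The Airy transform

Let $\mathcal Uu=\operatorname{Ai}*u$. This is a Fourier multiplier with unimodular symbol. It preserves Schwartz functions, tempered distributions and the pairing between them. Define
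$$\mathcal E=\{\mathcal Uu:\ u\text{ tempered},\ \operatorname{supp}u\subset(-\infty,0]\},\qquad \mathcal E_0=\mathcal U\,C_c^\infty(-\infty,0).$$
Put $h(z)=\frac23\operatorname{Re}z^{3/2}$ for $|\arg z|\le\pi$. Let $\mathcal G_M$ consist of the entire functions with $|g(z)|\le C\langle z\rangle^Me^{-h(z)}$, and let $\mathcal G=\bigcup_M\mathcal G_M$. The classical asymptotics give $\operatorname{Ai}\in\mathcal G_0$. Finally, put
$$\mathcal I(x)=1-\int_x^\infty\operatorname{Ai},\qquad\text{so that}\qquad \mathcal I=\mathcal U1_{(0,\infty)}.$$

**Lemma 3.** *(1) We have $\mathcal E\subset\mathcal G$. Every $g\in\mathcal G_{-13}$ is a limit of elements of $\mathcal E_0$ in the norm $\sup_{\mathbb R}\langle x\rangle^2|g|$.*

*(2) Let $0\ne g\in\mathcal G$. Its zeros satisfy $\sum\langle z\rangle^{-a}=\infty$ for every $a<3/2$, and $g$ does not decay exponentially along the negative axis.*

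*(3) If $u$ is bounded, $\int uf=0$ for all $f\in\mathcal E_0$, and $u'\in\mathcal E$, then $u$ is a linear combination of $\mathcal I$ and $\operatorname{Ai}$.*

**Proof of Lemma 3.** (1) Cauchy's estimate on discs of radius $\langle z\rangle^{-1/2}$ shows that differentiation maps $\mathcal G_M$ into $\mathcal G_{M+1/2}$. A tempered distribution supported in $(-\infty,0]$ is a derivative of some order of a continuous, polynomially bounded $u_0$ supported there. We have
$$\mathcal Uu_0(z)=\int_0^\infty\operatorname{Ai}(z+t)u_0(-t)\,dt,\qquad h(z+t)\ge h(z)+(t-|z|-1)_+\quad(t\ge0).$$
Hence $\mathcal E\subset\mathcal G$.

Now let $g\in\mathcal G_{-13}$ and $u(t)=\mathcal U^{-1}g(t)=\int g(x)\operatorname{Ai}(x-t)\,dx$. With $\varpi=e^{2\pi i/3}$,
$$\operatorname{Ai}(z)=-\bar\varpi\operatorname{Ai}(\bar\varpi z)-\varpi\operatorname{Ai}(\varpi z).$$
The first term is $O(e^{h(z)})$ in the upper half-plane, and the second is in the lower one. For $t\ge0$ we have $h(z-t)\le h(z)$, so closing the two contours gives $u(t)=0$.

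Let $H_J$ be the space of functions with $x^a\partial^bu\in L^2$ for $a+b\le J$. Since $x\,\mathcal U=\mathcal U(x+\partial^2)$, both $\mathcal U$ and $\mathcal U^{-1}$ map $H_{2J}$ boundedly into $H_J$. As $g\in H_{12}$, we get $u\in H_6$. By translating, truncating and mollifying, $u$ is an $H_6$-limit of functions in $C_c^\infty(-\infty,0)$. Their transforms converge to $g$ in $H_3$, and hence in the stated norm.

(2) If the sum converged, Hadamard's factorization would give $g$ an order below $3/2$. By the minimum modulus estimate for functions of finite order [14], $g$ could not then be $O(e^{-cx^{3/2}})$ on the positive axis.

Next, for a large integer $M$, the function $(1+z)^{-2M}g(z^2)e^{2z^3/3}$ is bounded and analytic in $\operatorname{Re}z>0$. Exponential decay of $g$ on the negative axis would make its logarithmic integral over the boundary diverge. This would force $g=0$.

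(3) The distribution $\mathcal U^{-1}u$ is supported in $[0,\infty)$, and its derivative is supported in $(-\infty,0]$. So it is a combination of $1_{(0,\infty)}$ and derivatives of $\delta_0$, and $u$ is a combination of $\mathcal I$ and the $\operatorname{Ai}^{(j)}$. At $-\infty$ the function $\operatorname{Ai}^{(j)}$ oscillates with amplitude of order $|x|^{j/2-1/4}$. Boundedness therefore excludes $j\ge1$. ∎

### 3.3 Localization and density

For functions on $\mathbb L$, put $\hat u(\xi)=\int u(x)e^{ix\xi}$, where $\xi\in\mathbb R/2\pi w\mathbb Z$. Let $U$ be the real orthogonal operator that multiplies $\hat u$ by
$$e^{i\phi(\xi)}=B(e^{i\xi/w})\,e^{-i\lfloor D\rfloor\xi/w}.$$
Fix an even smooth $\chi$ that equals 1 on $[-1,1]$ and is supported in $[-2,2]$, and let $\check\chi$ be its inverse Fourier transform. For $1\le R\le c_0w$, with $c_0$ small, the multiplier $\sum_{\theta\in\Theta}\chi((\xi-w\theta)/R)$ is convolution with
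$$\kappa_R(y)=R\,\check\chi(Ry)\sum_{\theta\in\Theta}e^{-iw\theta y}.$$

**Lemma 4.** *There is a constant $C_0$ for which the following hold.*

*(1) Let $\varphi\in C_c^\infty(\mathbb R)$, $\theta\in\Theta$ and $u(t)=\varphi(t)e^{-iw\theta t}$. Then $|Uu(x)|\le C_{M,\varphi}\langle x\rangle^{-M}$ for all $M$. If $\operatorname{supp}\varphi\subset(-\infty,0)$, then $Uu$, replaced by zero at the steps $k<0$, belongs to $\mathcal K$.*

*(2) If $f\in\mathcal K$ and $x\ge C_0$, then $|f(x)|\le C_M\|f\|x^{-M}$.*

*(3) If $f\in\mathcal K$ and $C_0\langle x\rangle^{1/2}\le R\le c_0w$, then*
$$|\nabla^jf(x)-(\nabla^j\kappa_R)*f(x)|\le C_j\|f\|/R.$$
*This holds for $j=0$, and for every $j$ if $\Theta=\{0\}$.*

*(4) Let $\Theta=\{0\}$ and $n\to\infty$. Then $U\varphi\to\mathcal U\varphi$ uniformly for $\varphi\in C_c^\infty(\mathbb R)$. Every sequence $f^n\in\mathcal K$ with $\|f^n\|$ bounded has a subsequence along which $f^n\to f\in\mathcal E$ and $\nabla f^n\to f'$, locally uniformly.*

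**Lemma 5.** *We have $\nu(x)\le C\langle x\rangle^{1/2}$ for all $x$, and $\nu(x)\le C_Mx^{-M}$ for $x\ge1$. If $\Theta=\{0\}$, then also $w\,p(\nabla v(x))\le C\langle x\rangle$.*

**Proof of Lemma 4.** Put $\Delta=\operatorname{dist}(\xi,w\Theta)$. Since $\phi'=(\tau(\xi/w)-\lfloor D\rfloor)/w$, Definition 2 gives
$$\phi'\le w^{-1}-c\Delta^2,\qquad|\phi^{(j)}|\le C_j\langle\Delta\rangle^2\quad(j\ge1).\tag{6}$$

(1) The generating functions of $\mathcal K$ are the quotients $q(z)/\det(I-zA)$ with $\deg q<n$. This space contains $(B(z)-B(0))/z$ and is stable under $g\mapsto(g-g(0))/z$, which proves the second assertion.

Dividing such a quotient by $B$ gives $q(z)/\det(zI-A)$, whose expansion on the unit circle has only negative powers. Thus
$$\operatorname{supp}U^{-1}f\subset(-\infty,0)\qquad(f\in\mathcal K).\tag{7}$$

For $\theta\in\Theta$, put $\nabla_\theta u(t)=w(e^{i\theta}u(t+w^{-1})-u(t))$. Its symbol has modulus at least $c\Delta$. For each $M$ there is $J$ such that, for any $u$,
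$$\sup_x\langle x\rangle^M|Uu(x)|\le C_M\max_{j\le J}\sup_t\langle t\rangle^J|\nabla_\theta^ju(t)|.\tag{8}$$
Indeed, the right side controls $\langle\Delta\rangle^{2M+2}|\hat u^{(j)}|$ for $j\le M$. By (6), it therefore controls the $L^1$ norms of $e^{i\phi}\hat u$ and its $M$-th derivative. The first assertion follows from (8).

(2), (3) The quantity to be bounded is the value at $x$ of a multiplier $a(\xi)$ applied to $f$. In (2), $a=1$. In (3), $a$ vanishes where $\Delta\le R$. In both cases each derivative of $a$ is bounded by a constant times a fixed power of $\langle\Delta\rangle$.

By a smooth partition of unity in $\xi/w$, we may assume that $a$ vanishes near all peaks except one, say $w\theta$. Take a smooth $\eta$ that equals 1 on $(-\infty,0]$ and 0 on $[1,\infty)$. By (7), the quantity equals
$$\int(U^{-1}f)\,\eta g=\int f\;U(\eta g),\qquad g(t)=\frac1{2\pi}\int a(\xi)e^{i\phi(\xi)-i(x-t)\xi}\,d\xi .$$
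Applying $\nabla_{-\theta}$ to $g$ multiplies $a$ by a factor that is $O(\Delta)$ on its support and has bounded derivatives.

For $t\le1$ and $C_0$ large, (6) shows that on the support of $a$,
$$x-t-\phi'\ge c\,(\langle x\rangle+|t|+\Delta^2).$$
Each integration by parts gains the reciprocal of this quantity. Hence, for $t\le1$ and all $j,M$, the value $|\nabla_{-\theta}^jg(t)|$ is at most $C_{j,M}(x+|t|)^{-M}$ in case (2), and at most $C_{j,M}(R+|t|)^{-M}$ in case (3). The Leibniz rule and (8) now bound $\sup\langle\cdot\rangle^2|U(\eta g)|$ as required.

(4) The choice of $w$ gives $\phi(\xi)\to-\xi^3/3$ locally uniformly, so $U\varphi\to\mathcal U\varphi$ by dominated convergence. By (3), every $\nabla^jf^n$ is locally bounded, and the Arzelà–Ascoli theorem gives a limit $f$ with $\|f\|<\infty$. For $\varphi\in C_c^\infty(0,\infty)$, (7) gives $\int f^nU\varphi=0$. By (1) we may pass to the limit, so $\int f\,\mathcal U\varphi=0$. Thus $f\in\mathcal E$. ∎

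**Proof of Lemma 5.** Let $\Lambda=\max_x\nu(x)/\langle x\rangle^{1/2}$. The maximum is attained at some $x$, because $\sum_kp(v_k)=n$. If $l$ is a linear functional with $|l|\le wp$, then $\|l\circ v\|\le C\Lambda$. By duality, Lemma 4(2) and (3) therefore hold for the vector function $v$, with the norm $wp$ in place of $|\cdot|$ and $C\Lambda$ in place of $\|f\|$.

Put $R=C_1\langle x\rangle^{1/2}$, with $C_1\ge2C_0$ to be chosen. If $R>c_0w$, then $\nu\le w$ gives $\Lambda\le C_1/c_0$. Otherwise, for a small $\varepsilon>0$, let
$$H=\{s\in\mathbb L:\ |s|\le\varepsilon/R,\ \ |e^{iw\theta s}-1|\le\varepsilon\text{ for all }\theta\in\Theta\}.$$
The number of peaks is bounded, so the pigeonhole principle gives $|H|\ge c_\varepsilon w/R$.

For $s\in H$ we have $|\kappa_R(y+s)-\kappa_R(y)|\le C\varepsilon R\langle Ry\rangle^{-3}$. Lemma 4(3), applied at $x$ and at $x+s$, gives
$$w\,p\big(v(x+s)-v(x)\big)\le C\varepsilon\Lambda\langle x\rangle^{1/2}+C\Lambda/R\le C(\varepsilon+C_1^{-1})\,\nu(x).$$
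Here $C$ does not depend on $\varepsilon$ or $C_1$. Choose these so that the right side is at most $\nu(x)/8$. Lemma 1(2) then yields $|H|\nu(x)/w<2$, so $\Lambda\le C$.

The second bound now follows from Lemma 4(2). The third follows from Lemma 4(3) with $j=1$ and $R=C_0\langle x\rangle^{1/2}$. If that $R$ exceeds $c_0w$, use instead $w\,p(\nabla v)\le2w^2$. ∎

Taking $G=1$ in (4), and using $\|\nu\|\le C$, we obtain for every $g\ge0$
$$\mathbb E\sum_ig(x_i)\|\ell_i\|\le C\int g.\tag{9}$$

## 4. The Asymptotic Volume of the Finite-time Controllable Region

**Theorem 3.** *For systems in $\mathcal C(\rho,\gamma)$ of order $n\ge n_0(\rho,\gamma)$, and for all $s,M\ge1$,*
$$\Pr(|T-D|\ge sw)\le C_Ms^{-M},\qquad \max_N\frac{V_N-V_{N-1}}{V_\infty}\le\frac Cw .$$
*Consequently $\mathbb ET=D+O(n^{1/3})$ and $cn^{2/3}\le\operatorname{Var}T\le Cn^{2/3}$.*

**Theorem 4.** *Uniformly over the systems in $\mathcal C(\rho,\gamma)$ with $\Theta=\{0\}$ or $\Theta=\{\pi\}$,*
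$$\sup_N\left|\frac{V_N}{V_\infty}-F_{\rm GOE}\Big(\frac{N-D}{w}\Big)\right|\longrightarrow0\qquad(n\to\infty).$$
*All moments of $(T-D)/w$ converge to those of $F_{\rm GOE}$.*

**Proof of Theorem 3.** By (1), $T$ has the law of $\lfloor D\rfloor+1+wx_1$. Lemma 5 gives $\Pr(x_1\ge s)\le C_Ms^{-M}$ for $s\ge1$.

For the lower tail we prove more: for each fixed $r$ and all large $n$,
$$\Pr(x_r\le-s)\le C_{M,r}\,s^{-M}.\tag{10}$$
Apply Lemma 4(1) to $r$ fixed nonzero functions in $C_c^\infty(-\infty,0)$ with disjoint supports. This gives $r$ elements of $\mathcal K$. Any combination $f$ of them with a unit coefficient vector satisfies $|f|\le C_{M,r}\langle x\rangle^{-M}$. It also satisfies $\int|f|^2\ge c_r$, because $U$ is orthogonal and the discarded steps lie in $x\le-cn^{2/3}$. Hence $\|f\|\ge c_r$.

Choose such an $f$ that vanishes at $x_1,\dots,x_{r-1}$. If $x_r\le-s$, then (3) gives
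$$c_r\le C_{M,r}\sum_{x_i\le-s}\langle x_i\rangle^{-M}\|\ell_i\|.$$
Markov's inequality and (9) prove (10).

For the second assertion, note that $\Pr(x_1=x)\le\nu(x)/w$. This is at most $C/w$ for $x\ge-1$. For $x<-1$, the event $x_1=x$ is contained in $\{x\in X,\ x_1\le x\}$. Repeat the argument above with $r=1$ on this event, using a function $f$ as before. It gives
$$\Pr(x_1=x)\le C_M\sum_{y\le x}\langle y\rangle^{-M}\,\mathbb E\big[1_{x,y\in X}\|\ell(y,\cdot)\|\big].$$
The term $y=x$ is at most $C_M\langle x\rangle^{-M}/w$, by (4). For $y\ne x$, Cramer's rule and Lemma 1(1) give
$$\mathbb E\big[1_{x,y\in X}|\ell(y,z)|\big]\le p_2(v(x),v(z))\le e^2\nu(x)\nu(z)/w^2 .$$
So the other terms total at most $C_M\langle x\rangle^{3/2-M}/w$. Hence every value of $T$ has probability at most $C/w$.

The tail bounds give the mean and the upper bound on the variance. The bound on the probabilities gives the lower bound. ∎

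**Proof of Theorem 4.** Replacing $A$ by $-A$ leaves $R_N$ unchanged and shifts $\tau$ by $\pi$, so we may assume $\Theta=\{0\}$. It suffices to show that any sequence of such systems with $n\to\infty$ has a subsequence along which the law of $x_1$ converges to $F_{\rm GOE}$. The moments then converge by Theorem 3.

We mark objects of finite order by a superscript $n$. Steps (1)–(3) control the signs of the minors, and steps (4)–(6) identify the limit.

**(1) The limiting configuration.** By Theorem 3, (9) and (10), each $x_i^n$ and each $\|\ell_i^n\|$ is tight. Use Lemma 4(4) and Skorokhod's representation. Along a subsequence, almost surely and for every $i$,
$$x_i^n\to x_i,\qquad \ell_i^n\to\ell_i\in\mathcal E,\qquad\nabla\ell_i^n\to\ell_i',$$
where the functions converge locally uniformly. Since $\ell_i(x_j)=\delta_{ij}$, the points of $X=\{x_i\}$ are distinct.

By Lemmas 1(1) and 5, all moments of $|X^n\cap[-L,\infty)|$ are bounded in $n$, for each $L$. So $x_i\to-\infty$. By Lemma 5, a given real number almost surely does not lie in $X$.

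Lemmas 2 and 5 give
$$\mathbb E\sum_{i\ne j}\langle x_i^n\rangle^{-2}\langle x_j^n\rangle^{-2.6}|\nabla\ell_i^n(x_j^n)|\le C\int\langle y\rangle^{-2.6+3/2}\le C.$$
Together with (9) and Fatou's lemma, this shows that almost surely, for every $i$,
$$\sum_j\langle x_j\rangle^{-1.1}\|\ell_j\|<\infty,\qquad\sum_j\langle x_j\rangle^{-2.6}|\ell_i'(x_j)|<\infty.\tag{11}$$

By Lemma 4, each $f\in\mathcal E_0$ is a locally uniform limit of functions $f^n\in\mathcal K$ with $|f^n|\le C\langle x\rangle^{-2}$. In the expansion (3) of $f^n$, the points with $|x_j^n|>L$ contribute expected norm $O(1/L)$, by (9). Letting $n\to\infty$ and then $L\to\infty$ gives, almost surely,
$$f=\sum_jf(x_j)\ell_j.\tag{12}$$
By (11), both sides depend continuously on $f$ in the norm $\sup\langle x\rangle^2|f|$. Separability and Lemma 3(1) show that, almost surely, (12) holds for all $f\in\mathcal G_{-13}$ at once.

**(2) The form of the Lagrange functions.** In this step constants may depend on the realization. The nonzero function $(y-x_i)\ell_i(y)$ lies in $\mathcal G$ and vanishes on $X$. Counted with multiplicity, it has only finitely many further zeros. Otherwise, dividing out enough of them would give a nonzero element of $\mathcal G_{-13}$ that vanishes on $X$, contrary to (12).

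Dividing out all the further zeros for $i=1$ gives a real function $\zeta\in\mathcal G_M$, for some integer $M\ge0$, whose zeros are simple and are exactly $X$. By Lemma 3(2),
$$\sum_j\langle x_j\rangle^{-a}=\infty\qquad(a<3/2).\tag{13}$$

By Hadamard's theorem, $(y-x_i)\ell_i(y)/\zeta(y)$ is a polynomial times $e^{a_iy}$, with $a_i$ real. If $a_i\ne0$, then $\ell_i$ or $\zeta$ decays exponentially on the negative axis, which Lemma 3(2) forbids. So there are polynomials $P_i$ with
$$\ell_i(y)=\frac{\zeta(y)}{\zeta'(x_i)}\Big(\frac1{y-x_i}+P_i(y)\Big).\tag{14}$$

Let $I$ be any set of $M+13$ indices, and put $q(y)=\prod_{i\in I}(y-x_i)$. Apply (12) to $\zeta/q$, divide by $\zeta$, and subtract the partial fraction expansion of $1/q$. The result is
$$\sum_{i\in I}P_i(y)/q'(x_i)=0.$$
Thus all divided differences of order $M+12$ of the map $x_i\mapsto P_i$ vanish. Hence $P_i(y)=P(y,x_i)$ for a polynomial $P$ in two variables.

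Suppose that $P$ is not constant. Let $a$ and $b$ be its degrees in the first and second variables, so that $a+b\ge1$. Fix $i$ such that $P(\cdot,x_i)$ has degree $a$. For large $j$, (14) gives
$$|\ell_i'(x_j)|\ge c|\zeta'(x_j)|\langle x_j\rangle^a,\qquad\|\ell_j\|\ge c\langle x_j\rangle^b/|\zeta'(x_j)|.$$
By (11) and the Cauchy–Schwarz inequality, $\sum_j\langle x_j\rangle^{(a+b-3.7)/2}<\infty$. This contradicts (13). So $P$ is a real random constant.

**(3) The constant is zero.** Replace $m$ points $x_{i_a}^n$ by lattice points that tend to distinct $y_1,\dots,y_m\notin X$. With the columns replaced in place, the minor is multiplied by a factor that tends to $\det[\ell_{i_a}(y_b)]$. We need only $m=1,2$, for which direct calculation gives
$$\det\Big[\frac1{y_b-x_{i_a}}+P\Big]=\Big(1+P\sum_a(y_a-x_{i_a})\Big)\det\Big[\frac1{y_b-x_{i_a}}\Big].$$

When $P=0$, the sign of $\det[\ell_{i_a}(y_b)]$ is that of the permutation that sorts the new columns. To see this, replace $\zeta$ by a polynomial with the same zeros in a large interval; the determinant becomes a ratio of Vandermonde determinants. Therefore, for the new set $Y^n$,
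$$\sigma(X^n)\sigma(Y^n)\to\operatorname{sgn}\Big(1+P\sum_a(y_a-x_{i_a})\Big)\tag{15}$$
whenever the right side is nonzero.

Fix integers $0<K<L$, and put $W=[-K,K]$. We count sign changes inside $W$ by
$$G(Y)=\sum_{a\in Y\cap W}\int_W1\{\sigma(Y)\sigma(Y-a+y)=-1\}\,dy,$$
where the integral is over the lattice. Summing (4) over $x\in(-L,-K)$ and $y\in W$ gives
$$\mathbb E\Big[G(X^n)\sum_{-L<x_j^n<-K}\int_W|\ell_j^n|\Big]\le\mathbb E\sum_{a'\in X^n\cap W}\int_{-L}^{-K}G(X^n-a'+x)\,dx.\tag{16}$$

The random variable on the right is at most $C_{K,L}|X^n\cap W|^2$, so it is uniformly integrable. By (15), it converges to the sum, over distinct $a,a'\in X\cap W$, of the area of
$$\{(x,y)\in(-L,-K)\times W:\ (1+P(x-a'))(1+P(x-a'+y-a))<0\}.$$
For fixed $y$, these $x$ lie in an interval of length $|y-a|\le2K$. So the limit of the right side of (16) is at most $4K^2\,\mathbb E|X\cap W|^2$, *independently of $L$*.

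On the left, $G(X^n)$ tends to
$$G_K=\sum_{a\in X\cap W}\operatorname{length}\{y\in W:1+P(y-a)<0\}.$$
Apply Fatou's lemma and let $L\to\infty$. Almost surely, for every $K$,
$$G_K\sum_j\int_W|\ell_j|<\infty.$$

If $P\ne0$, then $G_K>0$ for large $K$. Formula (14) then gives $\sum_j1/|\zeta'(x_j)|<\infty$, while (11) gives $\sum_j\langle x_j\rangle^{-2.6}|\zeta'(x_j)|<\infty$. By Cauchy–Schwarz, $\sum_j\langle x_j\rangle^{-1.3}<\infty$, contrary to (13).

Hence $P=0$ almost surely. Consequently, whenever lattice points $y^n$ tend to $y\notin X-x_i$,
$$\sigma(X^n-x_i^n+y^n)=\sigma(X^n)\quad\text{for all large }n.\tag{17}$$
This includes the case $y=x_i$, because $\ell_i(x_i)=1$.

**(4) Equations for the parity correlations.** Put $\omega_Y(y)=(-1)^{|Y\cap(y,\infty)|}$. For distinct real arguments, define
$$\Phi_r(y_1,\dots,y_r)=\prod_{a<b}\operatorname{sgn}(y_a-y_b)\;\mathbb E\prod_a\omega_X(y_a),\qquad\Phi_0=1.$$
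These functions are antisymmetric. Fix $y_2,\dots,y_r$ and put $u(y)=\Phi_r(y,y_2,\dots,y_r)$. We claim:

- (a) $u$ is bounded, is continuous away from the $y_a$, and tends to $\Phi_{r-1}(y_2,\dots,y_r)$ at $+\infty$.
- (b) $\int uf=0$ for all $f\in\mathcal E_0$.
- (c) $u'-2\sum_{a\ge2}(-1)^a\Phi_{r-2}(y_2,\dots,\widehat{y_a},\dots,y_r)\,\delta_{y_a}$ belongs to $\mathcal E$.

Property (a) is immediate. For the others, put $\Gamma(Y)=\prod_{a\ge2}\omega_Y(y_a)$. Then, with a sign independent of $y$,
$$u(y)=\pm\Gamma(\{y\})\,\mathbb E[\omega_X(y)\Gamma(X)]=\pm\mathbb E[\omega_X(y)\Gamma(X+y)].$$

To prove (b), take $f^n\to f$ as in step (1). For each $(n+1)$-set $Y$, expanding a determinant with dependent rows gives
$$\sum_{y\in Y}\omega_Y(y)f^n(y)\,d(Y-y)=0.$$
Multiply by $\Gamma(Y)\sigma(Y-\max Y)/(wZ)$ and sum over $Y$. Writing $Y=X^n+y$, we get
$$\int f^n(y)\,\mathbb E\big[1_{y\notin X^n}\,\omega_{X^n}(y)\Gamma(Y)\,\sigma(X^n)\sigma(Y-\max Y)\big]\,dy=0.$$
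By (17), the product of the two factors $\sigma$ tends to 1. Dominated convergence gives (b).

To prove (c), for an $(n-1)$-set $Y$ let $Y^*$ be obtained by adding the point $\max Y+\lfloor w\rfloor/w$. Put
$$g^n(y)=\frac wZ\sum_{|Y|=n-1}\Gamma(Y)\sigma(Y^*)\det(v(Y),v(y)).$$
Then $g^n\in\mathcal K$ and $|g^n|\le\nu$, so a subsequence converges to some $g\in\mathcal E$. Since $\det(v(Y),v(y))=\omega_Y(y)d(Y+y)$, for $\varphi\in C_c^\infty(\mathbb R)$ we have
$$\int g^n\varphi=\mathbb E\sum_{x\in X^n}\varphi(x)\,\omega_{X^n}(x)\Gamma(X^n-x)\,\sigma(X^n)\sigma((X^n-x)^*).$$
By (17) and uniform integrability,
$$g=\mathbb E\sum_{x\in X}\omega_X(x)\Gamma(X-x)\,\delta_x .$$
Now $\omega_X'=2\sum_{x\in X}\omega_X(x)\delta_x$. Thus $u'$ equals $\pm2g$ plus the contributions of the jumps at the $y_a$. The definition of $\Phi_r$ shows that these are the terms displayed in (c).

**(5) Solving the equations.** Define
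$$\Psi_2(x,y)=\operatorname{sgn}(x-y)+\int_0^\infty\big[\operatorname{Ai}(x+t)\mathcal I(y+t)-\mathcal I(x+t)\operatorname{Ai}(y+t)\big]dt.$$
Integration by parts gives two other forms:
$$\begin{aligned}\Psi_2(x,y)&=\operatorname{sgn}(x-y)+1-\mathcal I(x)\mathcal I(y)-2\int_0^\infty\mathcal I(x+t)\operatorname{Ai}(y+t)\,dt\\&=\operatorname{sgn}(x-y)-1+\mathcal I(x)\mathcal I(y)+2\int_0^\infty\operatorname{Ai}(x+t)\mathcal I(y+t)\,dt.\end{aligned}$$
The first shows that $\Psi_2(\cdot,y)$ is bounded and tends to $\mathcal I(y)$ at $+\infty$. The second shows that $\partial_x\Psi_2-2\delta_y\in\mathcal E$. It also gives
$$\mathcal U^{-1}[\Psi_2(\cdot,y)](t)=1_{t>0}\,\big(\mathcal I(y)-2\mathcal I(y-t)\big),$$
so $\Psi_2(\cdot,y)$ annihilates $\mathcal E_0$.

Let $\wedge$ be the exterior (signed shuffle) product of antisymmetric functions. For $\alpha\in\mathbb R$, define $\Psi_r^\alpha$ as the part in $r$ variables of
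$$\Psi^\alpha=\exp_\wedge(\Psi_2)\wedge(1+\mathcal I)\wedge(1+\alpha\operatorname{Ai}).$$
Setting the first argument equal to $y$ is an antiderivation. It sends $\Psi^\alpha$ to
$$\Psi_2(y,\cdot)\wedge\Psi^\alpha+\exp_\wedge(\Psi_2)\wedge\big[\mathcal I(y)(1+\alpha\operatorname{Ai})+\alpha\operatorname{Ai}(y)(1-\mathcal I)\big].$$
This expression tends to $\Psi^\alpha$ as $y\to+\infty$, since $\mathcal I\wedge\mathcal I=0$. Together with the properties of $\Psi_2$, it shows that the $\Psi_r^\alpha$ satisfy (a)–(c).

By Lemma 3(3) and (a), we have $\Phi_1=\mathcal I+\alpha\operatorname{Ai}$ for some real $\alpha$. We show by induction that $\Phi_r=\Psi_r^\alpha$ for all $r$.

Let $r\ge2$, and suppose that the lower levels agree. By (a)–(c) and Lemma 3(3), the difference $\Phi_r-\Psi^\alpha_r$ has the form $\operatorname{Ai}(y_1)k(y_2,\dots,y_r)$. By antisymmetry, $k(y,y_3,\dots,y_r)/\operatorname{Ai}(y)$ takes opposite values at any two distinct points $y$ where it is defined. Comparing three points shows that it vanishes. Hence the difference is zero.

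Finally, let $\partial=\sum_a\partial_{y_a}$. We have $\partial\mathcal I=\operatorname{Ai}$ and $\partial\Psi_2=\mathcal I\wedge\operatorname{Ai}$, so $\partial\Psi^0=\Psi^0\wedge\operatorname{Ai}$. Therefore
$$\Phi=\Psi^0+\alpha\,\partial\Psi^0.\tag{18}$$

**(6) Positivity forces $\alpha=0$.** For a finite set $Y$ of positive rationals, put
$$F_Y(s)=\mathbb E\prod_{y\in Y}\frac{1+\omega_X(s+y)}2 .$$
By (18), $F_Y=E_Y+\alpha E_Y'$, where the smooth function $E_Y$ does not depend on the sequence of systems. As $Y$ exhausts the positive rationals, $F_Y(s)$ decreases to $F(s)=\Pr(x_1\le s)$.

Apply this first to Jordan blocks with a fixed eigenvalue $q\in(0,1)$. They lie in one class $\mathcal C(q,\gamma')$, with
$$\Theta=\{0\},\qquad D=n\frac{1+q}{1-q},\qquad w=\frac{(nq(1+q))^{1/3}}{1-q}.$$
By Theorem 2, $F=F_{\rm GOE}$ for these systems. By (2), they also satisfy
$$0\le1-\Phi_1(s)\le2(1-F_{\rm GOE}(s))=o(\operatorname{Ai}(s))\qquad(s\to+\infty),$$
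so their $\alpha$ is zero. Hence $E_Y$ takes values in $[0,1]$ and decreases to $F_{\rm GOE}$.

For our original sequence it follows that, as distributions,
$$F=F_{\rm GOE}+\alpha F_{\rm GOE}'.$$
If $\alpha<0$, then $F\ge0$ gives $F_{\rm GOE}(-s)\ge F_{\rm GOE}(0)e^{-s/|\alpha|}$ for $s>0$. If $\alpha>0$, then $F\le1$ gives $1-F_{\rm GOE}(s)\ge(1-F_{\rm GOE}(0))e^{-s/\alpha}$. Both contradict (2). So $\alpha=0$ and $F=F_{\rm GOE}$. ∎

## 5. The Analytical Factors Describing the Control Time

When $\Theta=\{0\}$, the Fourier series of $\tau$ gives
$$D=\operatorname{tr}\big[(I+A)(I-A)^{-1}\big],\qquad w^3=\operatorname{tr}\big[A(I+A)(I-A)^{-3}\big].\tag{19}$$
When $\Theta=\{\pi\}$, replace $A$ by $-A$. We call $D$ the *delay factor* and $w$ the *width factor*. Both $D$ and $w^3$ are sums of contributions of single modes, and neither depends on $b$.

Under the assumptions of Theorem 4, the least horizon that covers a fixed fraction $\beta\in(0,1)$ of the infinite-time region is
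$$N_\beta=D+w\,F_{\rm GOE}^{-1}(\beta)+o(n^{1/3}).$$
The known moments of $F_{\rm GOE}$ also give
$$\mathbb ET=D-(1.2065\ldots+o(1))\,w,\qquad\operatorname{Var}T=(1.607\ldots+o(1))\,w^2.$$
For the relative volume at large order, two traces thus replace the $2^n$ terms of [3]. They continue to do so for spectra to which that formula does not apply.

## 6. Three Cases of Theorems 3 and 4

### 6.1 Real eigenvalues of both signs

**Corollary 1.** *Fix $\rho<1$ and $\kappa>0$. Theorem 4 holds for all controllable single-input systems with real eigenvalues such that*
$$|\lambda_j|\le\rho,\qquad\Big|\sum_j\frac{\lambda_j}{1-\lambda_j^2}\Big|\ge\kappa n.$$
*The peak is at $0$ if the sum is positive, and at $\pi$ if it is negative.*

**Proof.** We may assume that the sum is positive. Then
$$\tau(0)-\tau(\pi)=4\sum_j\frac{\lambda_j}{1-\lambda_j^2}\ge4\kappa n.$$
For real eigenvalues, $\tau$ is a convex function of $\cos\theta$. Hence, for $|\theta|\le\pi$,
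$$\tau(\theta)\le\tau(0)-2\kappa n(1-\cos\theta)\le\tau(0)-4\kappa n\theta^2/\pi^2 .\qquad∎$$

Moving every eigenvalue by at most $\varepsilon$, while keeping the spectrum closed under conjugation, changes $\tau(0)-\tau(\theta)$ by at most $C\varepsilon n\theta^2$. So the conclusion persists for a small $\varepsilon$ that does not depend on $n$. This includes systems with no real eigenvalue at all.

### 6.2 The narrow controllable region

The states that can be steered to the origin in $N$ steps form the region $R_N^c(A)=A^{-1}R_N(A^{-1})$ [3]. Suppose that $(A^{-1},b)$ belongs to $\mathcal C(\rho,\gamma)$. Then Theorem 3 describes the time needed to bring a uniformly random state of $R_\infty^c$ to rest, with $D$ and $w$ computed from $A^{-1}$. If there is only one peak, Theorem 4 applies as well.

### 6.3 A system with two peaks

The single-peak assumption cannot be dropped from Theorem 4. Let $(J,b_0)$ be a controllable pair of order $n/2$, where $J$ is a Jordan block with a fixed eigenvalue $q\in(0,1)$. Put
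$$A=\begin{pmatrix}0&-J\\ I&0\end{pmatrix},\qquad b=\begin{pmatrix}b_0\\0\end{pmatrix}.$$
The eigenvalues are $\pm i\sqrt q$, and $\tau(\theta)=2\tau_J(2\theta+\pi)$. Hence $\Theta=\{\pm\pi/2\}$, $D=2D_J$ and $w=2w_J$.

The even and odd steps act on complementary coordinate subspaces, so $R_{2N}(A)=R_N(J)\times R_N(J)$. By Theorem 2, the law of $(T-D)/w$ converges to $F_{\rm GOE}^2$.

## 7. Conclusions

For uniformly stable single-input systems with uniformly nondegenerate delay peaks, the controllable region fills up around the peak group delay, in a window of order $n^{1/3}$. With a single peak, the profile is the GOE Tracy–Widom law, whatever the signs of the minors.

We have not determined the limit law for a general pair of peaks $\pm\theta_0$, and Theorem 4 gives no rate of convergence. Several inputs, degenerate peaks, and eigenvalues approaching the unit circle are also not covered.
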